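# Embedded Trees as a Direct Method: Exact Estimation on Planar Graphs in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The embedded trees (ET) algorithm estimates a Gaussian process on a graph with cycles by solving a sequence of tree-structured problems. In this paper, we show that on planar graphs a very short sequence always suffices. For every positive definite model on $N$ nodes whose graph is planar, or excludes any fixed minor, there is a schedule of polylogarithmically many embedded trees that reaches any prescribed accuracy for all observation vectors. Its length depends on neither the potentials nor the accuracy. The retained edges keep their original weights, and if nodes may sit out an iteration, the conditional mean is obtained exactly. On nearest-neighbor grids with arbitrary potentials, $\mathcal O(\log N)$ alternating row and column solves are enough. These schedules use trees that would diverge if iterated alone, and we prove that this is unavoidable: with individually convergent trees, the worst-case iteration count on planar graphs is $\Theta(\sqrt N)$.**

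***Index Terms*—Alternating direction methods, embedded trees, finite termination, Gaussian graphical models, graph minors, nested dissection, planar graphs.**

## I. Introduction

Estimation problems in imaging, geophysics, and sensing often involve Gaussian variables coupled along the edges of a planar graph. The optimal estimate solves a sparse positive definite linear system. On a tree this system is solved in linear time, and it is natural to ask how many such tree calculations a graph with cycles requires.

The embedded trees (ET) algorithm of Sudderth, Wainwright, and Willsky [1] makes this question precise. Each iteration cuts enough edges to leave a tree or forest, adjusts the diagonal, and solves the resulting problem. Their experiments showed that alternating between trees can be far better than using any one of them. In one experiment, two divergent iterations combined to outperform the best single tree. They left open how the trees should be chosen, and noted that the interactions among cut edges would matter.

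In this paper, we show that these interactions can reduce the number of iterations exponentially, and that they do so for every model on a planar graph. Throughout, a schedule of trees may depend on the model, but it must work for all observations and all initial guesses.

### A. Two Divergent Trees That Solve a Problem Exactly

Consider a three-node cycle with inverse covariance $J=4I-\mathbf 1\mathbf 1^T$, and let

$$K_1=-\tfrac13uu^T,\quad u=(3,-1,0)^T,\qquad K_2=-\tfrac12vv^T,\quad v=(0,2,-1)^T .$$

Each $J+K_i$ is an invertible matrix supported on a path. The corresponding iteration multiplies the error by the rank-one matrix $S_i=(J+K_i)^{-1}K_i$. The nonzero eigenvalues of $S_1$ and $S_2$ are $7$ and $-3$, so both iterations diverge. However, the range of $S_1$ is spanned by $(5,1,2)^T$, which is orthogonal to $v$. Hence $S_2S_1=0$.

Here one scalar equation had to be satisfied. On a grid, every tree omits about half of the edges, and the product of the error maps has $N^2$ entries, while each iteration supplies only $\mathcal O(N)$ parameters. Complete cancellation is nevertheless possible after $\mathcal O(\log N)$ iterations.

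### B. Outline of Contributions

Section II fixes notation and reviews earlier work. Section III shows that solves on two families of crossing paths can apply a dense matrix to the error. We then prove three results.

1. On a nearest-neighbor grid with arbitrary potentials, $\mathcal O(\log N)$ alternating row and column solves reach any accuracy (Theorem 1, Section IV).
2. On every graph with no $K_h$ minor, $(h\log N)^{\mathcal O(1)}$ iterations reach any accuracy (Theorem 2, Section V). Planar graphs are covered by $h=5$.
3. If each tree must be convergent by itself, some planar models with polynomial condition number need $\Omega(\sqrt N)$ iterations to reduce the error by one quarter. This order is tight (Theorem 3, Section VI).

In the first two results, the error becomes exactly zero if an iteration may leave some nodes unchanged. These results concern the power of the iteration. The schedules are built from a factorization of the model, so they do not give a faster way to solve a single system.

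## II. Embedded Tree Iterations

Let $J$ be the positive definite inverse error covariance of $N\ge2$ scalar variables. Its graph $\mathcal G=(\mathcal V,\mathcal E)$ contains the edge $(s,t)$ exactly when $J_{st}\ne0$. The conditional mean solves $J\hat x=\bar y$. The ET algorithm is the recursion

$$x^j=x^{j-1}+M_j^{-1}(\bar y-Jx^{j-1}),\qquad M_j=J+K_j, \tag{1}$$

where $M_j$ is symmetric, invertible, and supported off the diagonal on a forest in $\mathcal G$. The matrix $K_j$ is called the cutting matrix. We rescale the variables so that $J_{ss}=1$, which does not affect any of our iteration counts.

For $A\subseteq\mathcal V$, let $J_A$ be the principal submatrix, $E_A$ the matrix that extends vectors on $A$ by zero, and $\Gamma(A)$ the set of neighbors of $A$ outside $A$. Two sets are *separated* if they are disjoint and no edge joins them. A set is *independent* if it contains no edge.

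### A. Steps and Their Error Maps

We use the energy inner product $\langle u,v\rangle=u^TJv$. Norms, adjoints, and orthogonality refer to it unless marked by a subscript 2. The coordinate vectors $\delta_s$ have unit norm, and are orthogonal at nonadjacent nodes. We write $u\otimes v$ for the map $e\mapsto\langle v,e\rangle u$, and $\mathcal H_A$ for the space of vectors supported on $A$. Let

$$Q_A=I-E_AJ_A^{-1}E_A^TJ$$

be the orthogonal projection onto $\mathcal H_A^\perp$. It is the effect on the error of solving exactly on $A$.

Following [2], [3], it is convenient to let an iteration update only some of the nodes.

*Definition 1:* A *step* consists of an active set $A$ and an invertible symmetric matrix $M$, indexed by $A$ and supported off the diagonal on a forest in $\mathcal G$. It adds $M^{-1}(\bar y-Jx)_A$ to $x_A$, and so multiplies the error by

$$S=I-E_AM^{-1}E_A^TJ. \tag{2}$$

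The step is *full* if $A=\mathcal V$. It is *simple* if its forest consists of disjoint paths and $M$ agrees with $J$ on their edges.

Thus, the only numerical freedom in a simple step lies in the diagonal of $M$. Full steps are the iterations (1). Any step is a limit of full steps, since giving the inactive nodes the diagonal entry $\tau$ yields

$$(M\oplus\tau I)^{-1}\to E_AM^{-1}E_A^T\qquad(\tau\to\infty). \tag{3}$$

Consequently, if the error maps of $T$ simple steps have product zero, then for every $\epsilon>0$ there are $T$ full simple steps whose product has norm at most $\epsilon$.

An *operator on $A$* is a map $I+E_A\Phi E_A^TJ$, where $\Phi$ is any square matrix. These are exactly the maps that preserve $\mathcal H_A$ and fix $\mathcal H_A^\perp$ pointwise, and we identify them with their restrictions to $\mathcal H_A$. An operator on $A$ is also an operator on any superset of $A$.

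*Definition 2:* A map has *cost $c$ in $U$* if it is the product of the error maps of at most $c$ simple steps whose active sets lie in $U$.

We use three rules without further mention.

- Costs add under composition.
- A map and its adjoint have the same cost, because (2) is self-adjoint.
- Maps of cost $c$ in pairwise separated sets commute, and their product has cost $c$, because their steps can be performed simultaneously.

### B. Earlier Convergence Results

For general positive definite models, the finite termination result of [1] uses conjugate gradient and guarantees $\operatorname{rank}(K)+1$ iterations, which is of order $N$ on a grid. Chandrasekaran, Johnson, and Willsky [3] proved convergence of nonstationary schedules for walk-summable models. For sparse graph Laplacians, conjugate gradient with one low-stretch tree takes about $N^{1/3}\log(1/\epsilon)$ iterations [4]. Nearly linear-time solvers [5] use recursive preconditioners, and also require diagonal dominance.

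As observed in [1], alternating between the rows and columns of a grid gives the alternating direction implicit (ADI) method [6]. For the model Poisson problem, suitable scalar shifts reach accuracy $\epsilon$ in $\mathcal O(\log N\log(1/\epsilon))$ iterations. That analysis requires the horizontal and vertical operators to commute [7]. Diagonal shift matrices appear in [8], and a special noncommuting case is treated in [9]. We know of no published polylogarithmic bound, for ADI or for ET, that covers arbitrary potentials.

Individually divergent steps already occur in Chebyshev acceleration of Richardson's method [10], whose iteration count still depends on conditioning and accuracy. Domain decomposition iterations can terminate exactly if their subproblems include dense interface operators [11]. Our schedules reproduce the dense eliminations of nested dissection [12], [13] using only tridiagonal solves, and with no storage other than the current estimate.

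## III. Calculating with Paths

A path is *induced* if $\mathcal G$ has no other edges among its nodes. A *bundle* is a family of pairwise separated induced paths, each with one end designated as its root. Single nodes count as paths.

### A. Operations Along One Path

*Lemma 1:* Let $P$ be an induced path, $s\in P$, and $v\in\mathcal H_P$. Then $I+v\otimes\delta_s$ and $I+\delta_s\otimes v$ have cost 4 in $P$.

*Proof:* We work in $\mathcal H_P$. Call $v$ generic if $v_i\ne0$ and $(\delta_s-J_Pv)_i\ne0$ for all $i\in P$. For such $v$, the equation $(J_P+D)v=\delta_s$ defines an invertible diagonal matrix $D$.

Let $V=\operatorname{diag}(v)$. The matrix $V(J_P+D)V$ has row sum $v_s$ at $s$ and zero elsewhere. It is therefore the Laplacian of $P$ with edge weights $-J_{ij}v_iv_j$, plus $v_s$ in position $(s,s)$. Its determinant is $v_s$ times the product of these weights, so $J_P+D$ is invertible.

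Let $D'$ equal $D$ except that $D'_{ss}=D_{ss}/2$. Perform the step $M=-D'$ and then the step $M=J_P+D$. Since $DD'^{-1}=I+\delta_s\delta_s^T$, their product is

$$(J_P+D)^{-1}D\,(I+D'^{-1}J_P)=I+(J_P+D)^{-1}\delta_s\delta_s^TJ_P=I+v\otimes\delta_s .$$

For arbitrary $v$, write

$$I+v\otimes\delta_s=(I+v''\otimes\delta_s)(I+v'\otimes\delta_s),\qquad v''=\frac{v-v'}{1+\langle\delta_s,v'\rangle}.$$

Both $v'$ and $v''$ are defined and generic when $v'$ avoids $4|P|+1$ affine hyperplanes. The second map in the statement is the adjoint of the first. □

Lemma 1 may be applied to all paths of a bundle at once.

### B. Operations at Crossings

Let $R_1,R_2$ be disjoint sets whose union is independent. A *shear from $R_1$ to $R_2$* is a map

$$I+\sum_{a\in R_1,\;b\in R_2}\phi_{ab}\,\delta_b\otimes\delta_a. \tag{4}$$

Composing such shears adds their coefficients.

Consider a bundle $\{P_a\}$ with roots $a\in R_1$ and a bundle $\{P'_b\}$ with roots $b\in R_2$, both in $U$. We call $(a,b)$ a *crossing* if $P_a\cap P'_b$ contains a node $c_{ab}$ separated from $a$ and $b$. The next proof uses the commutator device familiar from the register programs of Ben-Or and Cleve [14].

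*Lemma 2:* Any shear (4) whose coefficients vanish outside the crossings has cost 16 in $U$.

*Proof:* Two different crossings involve different paths in at least one bundle, so their nodes $c_{ab}$ are separated. For the same reason, $c_{ab}$ is separated from every root of the two bundles. The coordinate vectors of all these nodes are thus orthonormal. Put

$$F=\sum\delta_{c_{ab}}\otimes\delta_a,\qquad G=\sum\phi_{ab}\,\delta_b\otimes\delta_{c_{ab}} .$$

By Lemma 1, $I\pm F$ and $I\pm G$ have cost 4. Since $F^2=G^2=FG=0$,

$$(I+G)(I+F)(I-G)(I-F)=I+GF,$$

which is (4). □

We will twice use the fact that every linear map of a Euclidean space is a product of three self-adjoint maps. This follows from the polar decomposition, because an orthogonal map splits into plane rotations and signs, and a plane rotation is a product of two reflections.

*Lemma 3:* Suppose that $R_1,R_2\subseteq U$ have equal size, and every shear (4) has cost $c\ge1$ in $U$. Then every operator on $R_1$ has cost $\mathcal O(c)$ in $U$.

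*Proof:* Adjoints give the shears in the other direction. For invertible $A$, the map

$$\Omega(A)=\begin{bmatrix}I&A\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-A^{-1}&I\end{bmatrix}\begin{bmatrix}I&A\\0&I\end{bmatrix}=\begin{bmatrix}0&A\\-A^{-1}&0\end{bmatrix}$$

has cost $3c$. A diagonal operator $D$ on $R_2$ has cost 4, and

$$\Omega(A)\,(I\oplus D)\,\Omega(-A)=ADA^{-1}\oplus I .$$

Orthogonal $A$ give every self-adjoint operator on $R_1$, and products of three give the rest. □

### C. Extension to Larger Sets

The following lemma does not require independence.

*Lemma 4:* Let $\emptyset\ne R\subseteq W\subseteq U$, and suppose every operator on $R$ has cost $c\ge1$ in $U$. Suppose there are $b\ge1$ bundles in $U$, rooted in $R$, such that each node of $W\setminus R$ is the far end of one of their paths. Then every operator on $W$ has cost $\mathcal O(bc|W|/|R|)$ in $U$.

*Proof:* Keep exactly one path for each node of $W\setminus R$. Write $\mathcal H_W=\mathcal H_R\oplus\mathcal C$ as an orthogonal sum, and let $\Pi$ project onto $\mathcal C$.

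If the $j$th bundle has paths from $s_i$ to $t_i$, then

$$I+\tfrac12\sum_i\delta_{t_i}\otimes\delta_{s_i}=\begin{bmatrix}A_j&0\\B_j&I\end{bmatrix}$$

has cost 4. Both $\{\delta_{s_i}\}$ and $\{\delta_{t_i}\}$ are orthonormal, so $\|A_j-I\|\le\frac12$ and $B_j\delta_{s_i}=\frac12\Pi\delta_{t_i}$. For invertible $\Phi$, multiply on the right by $\Phi\oplus I$ and on the left by $(A_j\Phi)^{-1}\oplus I$. The result is the unit lower triangular map with off-diagonal block $B_j\Phi$. Since any $\Phi$ is a sum of two invertible maps, this triangular map has cost $\mathcal O(c)$ for every $\Phi$.

Given any $C:\mathcal H_R\to\mathcal C$, set $\Phi_jx=2\sum_i(Cx)_{t_i}\delta_{s_i}$. Then $\sum_jB_j\Phi_j=\Pi C=C$. Thus every unit lower block triangular map has cost $\mathcal O(bc)$. By adjoints, so does every upper one.

Next let $\mathcal F\subseteq\mathcal H_W$ have dimension $|R|$, with orthonormal basis $\left[\begin{smallmatrix}F_0\\F_1\end{smallmatrix}\right]$. Take polar decompositions $F_i=O_i|F_i|$, with $O_0$ orthogonal, and apply three triangular maps.

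- The upper map with block $O_0O_1^T$ changes $F_0$ to $O_0(|F_0|+|F_1|)$. This is invertible, since $|F_0|+|F_1|\succeq|F_0|^2+|F_1|^2=I$.
- A lower map then clears $F_1$, so that $\mathcal F$ has been carried onto $\mathcal H_R$.
- The image of $\mathcal F^\perp$ is now a complement of $\mathcal H_R$. A final upper map carries it onto $\mathcal C$.

Conjugation by the product of these maps turns any operator that preserves $\mathcal F$ and fixes $\mathcal F^\perp$ into an operator on $R$. Such an operator therefore has cost $\mathcal O(bc)$. By the spectral theorem, a self-adjoint operator on $W$ is a product of $\lceil|W|/|R|\rceil$ of them. Three self-adjoint factors give any operator. □

## IV. Nearest-Neighbor Grids

Let $\mathcal G$ be the $n\times n$ grid. Write $J=J^h+J^v$, where $J^h$ contains the horizontal couplings, $J^v$ contains the vertical ones, and the diagonal is shared arbitrarily. A *line step* is a step with $M=(J^h+D)_A$ or $M=(J^v+D)_A$ for some diagonal $D$.

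When Lemma 1 is applied to a bundle of horizontal paths, it uses only line steps. The path solves are horizontal steps, and the diagonal solves are vertical steps because no vertical edge joins two active nodes. Vertical bundles are similar. Inserting steps with empty active sets makes the two directions alternate, so sequences in separated regions can still be run simultaneously.

*Proposition 1:* Let $U$ be a square subgrid, and let $W\subseteq U$ lie in the union of $q$ rows and $q$ columns. Every operator on $W$ is a product of line steps in $U$ whose number depends only on $q$.

*Proof:* Number the rows and columns of $U$ from 1. If there are at least three, let

$$R_1=\{(i,1):i\ge3\text{ odd}\},\qquad R_2=\{(1,j):j\ge3\text{ odd}\}.$$

The rows rooted in $R_1$ and the columns rooted in $R_2$ form two bundles, and every pair is a crossing. By Lemmas 2 and 3, operators on $R_1$ have bounded cost. For a smaller square, take $R_1=\{(1,1)\}$ and use Lemma 1.

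Now apply Lemma 4 three times. Four vertical bundles extend $R_1$ to the first column. Then $2(q+1)$ horizontal bundles, grouped by the parity of the row, add the main diagonal and the $q$ columns. Finally, $2q$ vertical bundles rooted on the diagonal add the $q$ rows. Each extension enlarges the set by a factor depending only on $q$. □

*Theorem 1:* There is a $T=\mathcal O(\log N)$ with the following property. For every positive definite $J$ whose graph is the $n\times n$ grid, $N=n^2$, some sequence of $T$ line steps computes $\hat x$ exactly, for all $\bar y$ and $x^0$. For every $\epsilon>0$, there are also diagonal matrices $D_1,\dots,D_T$ such that the ADI iteration

$$M_j=J^h+D_j\ \ (j\text{ odd}),\qquad M_j=J^v+D_j\ \ (j\text{ even}) \tag{5}$$

satisfies $\|x^T-\hat x\|\le\epsilon\|x^0-\hat x\|$ for all $\bar y$ and $x^0$.

*Proof:* For $n<32$, apply Proposition 1 to the zero operator on $\mathcal V$. Otherwise, let $\Lambda_j$ be the set of nodes having a coordinate divisible by $2^j$. Put $\Lambda=\Lambda_5$, and let $J^{(j)}$ be the Schur complement of $J$ on $\Lambda_j$.

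We first reserve nodes for storage. Partition each axis into intervals of length 32, merging any remainder into the last interval. Each resulting block contains fewer than 128 nodes of $\Lambda$. It also contains $15^2$ nodes with local coordinates in $\{2,4,\dots,30\}$. Hence there is an injection $\sigma$ from $\Lambda$ to an independent set separated from $\Lambda$, which keeps every node within its block.

Apply the following five maps to the error $e$.

1. Apply $Q_{\mathcal V\setminus\Lambda}$. Now $Je$ vanishes outside $\Lambda$, and $(Je)_\Lambda=J^{(5)}e_\Lambda$.
2. Apply $I+\sum_{s\in\Lambda}\delta_{\sigma(s)}\otimes\delta_s$. The numbers $\langle\delta_{\sigma(s)},e\rangle$, previously zero, now form the vector $J^{(5)}e_\Lambda$.
3. Apply the operator on $\sigma(\Lambda)$ whose matrix in the orthonormal basis $\{\delta_{\sigma(s)}\}$ is $(J^{(5)})^{-1}$. Those numbers now form $e_\Lambda$.
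4. Apply $I-\sum_{s\in\Lambda}\delta_s\otimes\delta_{\sigma(s)}$. Maps 2 and 3 did not change $e_\Lambda$, so the error now vanishes on $\Lambda$.
5. Apply $Q_{\mathcal V\setminus\Lambda}$. The error is now zero.

Maps 1, 2, 4, and 5 are products of commuting operators on squares of bounded size. The squares can be colored with a bounded number of colors so that squares of one color are separated. By Proposition 1, each of these maps has bounded cost.

For map 3, block elimination gives

$$(J^{(j)})^{-1}=L_j^T\big(C_j\oplus(J^{(j+1)})^{-1}\big)L_j .$$

If $U$ is a component of $\mathcal V\setminus\Lambda_{j+1}$, then $J^{(j)}$ couples $U\cap\Lambda_j$ only to itself and to $\Gamma(U)$. Thus $L_j$ and $C_j\oplus I$ are products of commuting factors, one for each $U$, that involve only the coordinates $(U\cap\Lambda_j)\cup\Gamma(U)$. These lie in three rows and three columns. Their images under $\sigma$ lie in a bounded number of rows and columns of a square of side $\mathcal O(2^j)$ around $U$. The same coloring argument gives bounded cost for each $j$. Since $\Lambda_j$ is empty when $2^j>n$, the total is $\mathcal O(\log N)$.

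Finally, give the inactive nodes the shift $\tau$ in (5). As in (3), $M_j^{-1}$ converges to the matrix of the corresponding line step as $\tau\to\infty$. This proves the second claim. □

The cutting matrices in (5) are regular in the sense of [1]. The distinction between the two claims is necessary. With finite shifts, each cutting matrix consists of $n$ irreducible tridiagonal blocks, and has nullity at most $n$. A product of fewer than $n$ such error maps cannot be exactly zero.

## V. Planar and Minor-Free Graphs

A general graph has no rows and columns, and may have nodes of very large degree. We first show that any sufficiently well connected set has access to many crossings. We then construct a dissection whose separators are connected in this way.

Assume that $\mathcal G$ has no $K_h$ minor, where $h\ge3$. By [15], there is an integer $\chi=\mathcal O(h\sqrt{\log h})$ such that every minor of $\mathcal G$ has average degree less than $\chi$. In particular, every minor is $\chi$-colorable.

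### A. Operators on Linked Sets

*Definition 3:* A set $W\subseteq U$ is *$\gamma$-linked in $U$*, for $\gamma\ge1$, if any two disjoint subsets of $W$ of equal size $m$ are joined by at least $m/\gamma$ node-disjoint paths in $U$.

Linked sets are a standard source of routing structures [16]. We need the cut-matching theorem of Khandekar, Rao, and Vazirani [17], in the following form. On a set of even size $w$, one can adaptively propose $\mathcal O(\log^2w)$ bisections such that, whichever perfect matchings are supplied across them, the sequence of matchings is *mixing*. This means that a walker who visits the matchings in order, crossing its current edge with probability $\frac12$, travels from any start to any destination with probability at least $1/(2w)$.

The count of intersections below follows Biswal, Lee, and Rao [18], with the double subdivision used in [19].

*Proposition 2:* If $W$ is $\gamma$-linked in $U$, every operator on $W$ has cost $h^{\mathcal O(1)}\gamma^4\log^{12}N$ in $U$.

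*Proof:* We proceed in four parts.

*1) Matchings.* Given disjoint subsets of $W$ of size $m$, take at least $m/\gamma$ disjoint paths between them, and shorten each to an induced path. Contracting the paths and coloring the resulting minor yields a bundle of at least $m/(\gamma\chi)$ paths. Repeat with the unmatched nodes. This produces a perfect matching whose paths form at most $b_0=\mathcal O(\gamma\chi\log N)$ bundles. Hence every even subset of $W$ has a mixing sequence realized by at most $b_1=\mathcal O(b_0\log^2N)$ bundles.

Choose an independent set $R\subseteq W$ whose size $w\ge|W|/\chi-3$ is a multiple of four. If $w<108h^4b_1^2$, apply Lemma 4 starting from a single node, with one path per bundle. The cost is $\mathcal O(|W|^2)$, which is within the stated bound. We may therefore assume $w\ge108h^4b_1^2$.

*2) Intersections.* Take a mixing sequence on $R$, and index each path by the matching it belongs to. Let $\nu$ count the ordered pairs of these paths that share a node.

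For $s,t\in R$, sample the walk from $s$ conditioned to end at $t$. From each matching, select the path that ends at the walker's current position. The union of the selected paths, which we call a *trace*, is connected and contains $s$ and $t$. Let $s,t$ be independent and uniform. The law of the walk is then at most twice that of an unconditioned walk from a uniform start, whose position is always uniform. Thus each path is selected with probability at most $4/w$, and two independent traces meet with probability at most $16\nu/w^2$.

Subdivide every edge of $K_h$ twice. Map the resulting vertices independently and uniformly into $R$, and sample a trace for each edge. Edges without a common end have independent traces, and there are at most $9h^4/8$ such pairs. If $18h^4\nu<w^2$, then for some outcome all these pairs of traces are disjoint.

For that outcome, unite the traces of the edges at each original vertex. This gives $h$ disjoint connected sets. The trace of each middle edge joins the corresponding two sets, and avoids all the other sets and middle traces. We have found a $K_h$ minor, which is impossible. Hence $\nu\ge w^2/(18h^4)$.

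*3) Crossings.* Some pair of bundles therefore has at least $w^2/(18h^4b_1^2)$ intersecting pairs of paths. Discard the pairs that share one of the first two nodes of either path, counted from its root. A bundle has at most $w/2$ paths, and a node lies on at most one path of each bundle, so at most $2w$ pairs are discarded. At least $w^2/(36h^4b_1^2)$ pairs remain. Each has distinct roots and, since the paths are induced, a common node separated from both.

Bisect $R$ at random into $R_1$ and $R_2$. Retain the paths of the first bundle rooted in $R_1$, and those of the second rooted in $R_2$. Each pair survives with probability at least $\frac14$. For some bisection, therefore, the crossings make up at least a fraction $\theta=1/(36h^4b_1^2)$ of $R_1\times R_2$.

*4) Dense shears.* Take mixing sequences on $R_1$ and on $R_2$ separately. Exchanging the coordinate vectors at the two ends of a path takes three shears and a sign change, so it has cost 16 by Lemma 1. Perform each exchange in the two sequences independently with probability $\frac12$. This gives independent random permutations of $R_1$ and $R_2$, of cost $\mathcal O(b_1)$, that send any fixed pair to a crossing with probability at least $\theta/4$.

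By a union bound, some list of $\mathcal O(\theta^{-1}\log N)$ such permutations sends every pair to a crossing at least once. Conjugate the shears of Lemma 2 by these permutations, and compose them. Every shear from $R_1$ to $R_2$ then has cost $\mathcal O(h^4b_1^3\log N)$. By Lemma 3, so does every operator on $R_1$.

Finally, split $W\setminus R_1$ into $\mathcal O(\chi)$ sets of size at most $|R_1|$, and match each into $R_1$ as in part 1. Lemma 4 gives the cost $\mathcal O(\chi^2b_0h^4b_1^3\log N)$, which is within the stated bound. □

### B. Dissection by Linked Separators

The following construction adapts the hierarchical decompositions of Räcke [20] and of Bienkowski, Korzeniowski, and Räcke [21] from edge cuts to node separators.

A *small separation* of $U$ is a pair $(A,Z)$ of disjoint subsets of $U$ with $\Gamma(A)\cap U\subseteq Z$ and $|A|\le|U|/2$. Let $\lambda=8\chi(1+\log_2N)$.

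*Definition 4:* A connected set $U$ is *good* if every small separation satisfies

$$|\Gamma(A\cup Z)\setminus U|\le\lambda|Z|. \tag{6}$$

*Lemma 5:* Every $U_0\subseteq\mathcal V$ has a subset $Z_0$ with $|Z_0|\le|\Gamma(U_0)|$ such that all components of $U_0\setminus Z_0$ are good.

*Proof:* Start with $Z_0$ empty. While some component $U$ has a small separation violating (6), add its set $Z$ to $Z_0$. Since $U$ is connected, $Z$ is nonempty, so the process ends. We may assume that $A\cup Z$ is connected, since otherwise one of its components also violates (6).

Call $C=A\cup Z$ a *piece*, and put $\partial C=\Gamma(C)\setminus U$. Then $|\partial C|>\lambda|Z|\ge\lambda$. Moreover, $\partial C$ lies in $F=\Gamma(U_0)\cup Z_0$, where $Z_0$ has its final value.

Group the pieces by the value of $\lfloor\log_2|U|\rfloor$. Pieces in one group are disjoint, because the nodes of $Z$ are removed and those of $A$ pass to components of at most half the size. Let $\Sigma$ be the sum of $|\partial C|$ over one group. The group has at most $\Sigma/\lambda$ pieces.

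Select each piece of the group independently with probability $\frac12$. Contract the selected pieces, and keep the nodes of $F$ lying outside them. Each pair $(C,v)$ with $v\in\partial C$ becomes an edge of this minor with probability at least $\frac14$. Therefore

$$\frac\Sigma4\le\frac\chi2\Big(|F|+\frac\Sigma\lambda\Big),$$

and $\Sigma\le4\chi|F|$. Summing over the groups gives

$$|Z_0|\le\frac{4\chi(1+\log_2N)}{\lambda}\,|F|=\frac{|\Gamma(U_0)|+|Z_0|}2 ,$$

as required. □

*Proposition 3:* Let $U$ be good. There is an $X\subseteq U$ such that the components of $U\setminus X$ are good and have size at most $|U|/2$. Moreover, if $Y\subseteq U$ indexes a basis for the rows of $J_{U,\Gamma(U)}$, then $X\cup Y$ is $5\lambda$-linked in $U$.

*Proof:* The set $X=U$ has the first property. Choose a smallest $X$ that has it. Fix a small separation $(A,Z)$ of $U$, and let $B=U\setminus(A\cup Z)$. We construct a competitor to $X$.

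Call a component $U_i$ of $U\setminus X$ *kept* if $|A\cap U_i|\le|U_i|/2$. Define

$$F_i=\begin{cases}\Gamma\big((A\cup Z)\cap U_i\big)\setminus U_i,&U_i\text{ kept},\\ \Gamma\big((B\cup Z)\cap U_i\big)\setminus U_i,&\text{otherwise.}\end{cases}$$

In either case, (6) applied to $U_i$ gives $|F_i|\le\lambda|Z\cap U_i|$. Hence $F=\bigcup F_i$, which is contained in $X\cup\Gamma(U)$, has at most $\lambda|Z|$ nodes. Let $U_*$ be the union of the kept components, and set

$$X_1=(X\cap B)\cup(Z\setminus U_*)\cup(F\cap U),\qquad U_0=U\setminus(X_1\cup U_*).$$

A neighbor in $U$ of a kept component belongs to $X$, and if it lies in $A$, it belongs to $F$. Thus the kept components are components of $U\setminus X_1$. Every component of $U_0$ lies in $A$, or in $B\cap U_i$ for some $U_i$ that was not kept. These components have size at most $|U|/2$, and

$$\Gamma(U_0)\subseteq Z\cup F\cup\big(\Gamma(A\cup Z)\setminus U\big).$$

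Since $U$ is good, $|\Gamma(U_0)|\le(2\lambda+1)|Z|$. Take $Z_0$ from Lemma 5. Then $X_1\cup Z_0$ has the first property, so minimality gives $|X|\le|X\cap B|+(3\lambda+2)|Z|$. In particular,

$$|X\cap(A\cup Z)|\le4\lambda|Z|.$$

The rows of $J_{U,\Gamma(U)}$ indexed by $Y\cap(A\cup Z)$ are linearly independent and supported on $\Gamma(A\cup Z)\setminus U$. By (6), there are at most $\lambda|Z|$ of them. Thus $A\cup Z$ contains at most $5\lambda|Z|$ nodes of $X\cup Y$.

Now suppose $Z$ meets all paths in $U$ between two subsets of $X\cup Y$ of size $m$. One of the subsets lies in $A\cup Z$ for a small separation $(A,Z)$, so $|Z|\ge m/(5\lambda)$. Menger's theorem supplies the required paths. □

### C. Construction of the Schedule

*Theorem 2:* There is a $T=h^{\mathcal O(1)}\log^{18}N$ with the following property. For every positive definite $J$ whose graph has no $K_h$ minor, some sequence of at most $T$ simple steps computes $\hat x$ exactly, for all $\bar y$ and $x^0$. For every $\epsilon>0$, some sequence of at most $T$ full simple steps (1) reduces the norm of the error by the factor $\epsilon$, for all $\bar y$ and $x^0$.

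*Proof:* The components of $\mathcal G$ are good. Apply Proposition 3 to them, and recursively to the components it produces, which we call children. The resulting hierarchy has at most $1+\log_2N$ levels. By Proposition 2, in every region $U$, each operator on $X\cup Y$ has cost $c=h^{\mathcal O(1)}\log^{16}N$ in $U$. Define

$$\mathcal D_U=\{e:(Je)_U\in\operatorname{range}J_{U,\Gamma(U)}\}.$$

We prove two statements by induction on the height $k\ge1$ of $U$.

(a) Some map of cost $ck$ in $U$ agrees with $Q_U$ on $\mathcal D_U$.

(b) The map $Q_U$ has cost $ck^2$ in $U$.

Let $U'=U\setminus X$ be the union of the children $U_i$, so that $Q_{U'}=\prod Q_{U_i}$. Given $e$, put

$$g=J_U^{-1}(Je)_U,\qquad e'=e-E_Xg_X .$$

Then $e'-Q_Ue\in\mathcal H_{U'}$ and $Q_Ue\perp\mathcal H_{U'}$. Hence

$$Q_{U'}e'=Q_Ue,\qquad (Je')_{U_i}=(Je)_{U_i}-J_{U_i,X}\,g_X. \tag{7}$$

For (a), let $e\in\mathcal D_U$. Since $Y$ indexes a row basis, $(Je)_U$ is a fixed linear function of $(Je)_Y$. The passage from $e$ to $e'$ is therefore performed by one operator on $X\cup Y$. By (7), $e'\in\mathcal D_{U_i}$ for every child. The children are separated, so their maps from (a) can be applied simultaneously. The result is $Q_Ue$, at total cost $c+c(k-1)$.

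For (b), first apply $Q_{U'}$, at cost $c(k-1)^2$. This does not change $Q_Ue$, and it makes $Je$ vanish on $U'$. Now $g$ is a linear function of $(Je)_X$, so one operator on $X$ produces $e'$. Again $e'\in\mathcal D_{U_i}$ by (7), and the maps from (a) finish the calculation. The total cost is $c(k-1)^2+ck\le ck^2$.

Applying (b) to the components of $\mathcal G$ gives $Q_{\mathcal V}=0$. The claim about full steps follows from (3). □

The schedules do not conceal information in extremely long numbers. Let $\kappa$ be the condition number of $J$, let $\beta$ be the smallest magnitude of a nonzero entry, and put $\Xi=N\kappa/\beta$.

*Proposition 4:* In Theorems 1 and 2, the exact schedules can be chosen so that every step has $\|M\|_2,\|M^{-1}\|_2\le\Xi^{\mathcal O(1)}$. The full steps that reach accuracy $\epsilon<1$ then need diagonal entries of only $\mathcal O(T\log\Xi+\log(1/\epsilon))$ bits.

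*Proof:* See Appendix. □

## VI. The Cost of Using Only Convergent Trees

Call a step *stable* if $\|S\|\le1$, or equivalently $M\succeq J_A/2$. Since $S$ is self-adjoint, every tree iteration that converges by itself is stable. In this section, steps need not be simple, so the weights of the retained edges may also be changed.

*Theorem 3:* (a) For infinitely many $N$, there is a positive definite $J$ on a planar graph of maximum degree at most six, with condition number $N^{\mathcal O(1)}$, such that any $T<\sqrt N/33$ stable steps satisfy $\|S_T\cdots S_1\|\ge\frac34$.

(b) For every positive definite $J$ on a planar graph and every $\epsilon>0$, there are $\mathcal O(\sqrt N)$ full steps, each convergent by itself, whose product has norm at most $\epsilon$.

*Proof:* For (a), we construct a model with $n$ weakly constrained modes, none of which can be localized on a small set.

First, there are vectors $o_1,\dots,o_{4n}\in[1,2]^n$ such that every set $\mathcal I$ of $2n$ indices satisfies

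$$\max_{j\in\mathcal I}|o_j^T\zeta|\ge\eta\|\zeta\|_2\quad\text{for all }\zeta,\qquad\eta=\frac{n^{-3/2}}{2000}. \tag{8}$$

To see this, choose the vectors independently and uniformly. For a fixed unit vector $\zeta$, each event $|o_j^T\zeta|<2\eta$ has probability at most $4\eta\sqrt n$. The sphere has a net of radius $\eta/(2\sqrt n)$ with at most $(6\sqrt n/\eta)^n$ points. Hence (8) fails with probability at most

$$2^{4n}\,(6\sqrt n/\eta)^n\,(4\eta\sqrt n)^{2n}<1 .$$

Introduce variables $z_{ij}$ for $1\le i\le n$, $0\le j\le4n$, and $p_{ij}$ for $0\le i\le2n$, $1\le j\le4n$. Thus $N=12n^2+5n\le17n^2$. Let $x^TJ_0x$ be the sum, over $1\le j\le4n$, of the squares of the forms

$$\begin{aligned}&p_{0j},\\&p_{ij}-p_{i-1,j}-(o_j)_i\,z_{i,j-1},\qquad p_{ij}-p_{i-1,j}-(o_j)_i\,z_{ij}&&(1\le i\le n),\\&p_{ij}-p_{i-1,j}&&(n<i\le2n).\end{aligned}$$

For each $j$, the nodes $p_{ij}$ form a vertical path, whose last $n$ nodes we call its tail. Each $z_{ij}$ lies beside one or two consecutive paths and is joined to two consecutive nodes of each. The graph is planar, with degree at most six. The null space of $J_0$ consists of the vectors $x(\zeta)$, $\zeta\in\mathbb R^n$, in which $z_{ij}=\zeta_i$ and the $p_{ij}$ are partial sums. The $j$th tail of $x(\zeta)$ has the constant value $o_j^T\zeta$.

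We claim that, for some $\mu=n^{-\mathcal O(1)}$,

$$x^TJ_0x\ge\mu\|x\|_2^2\quad\text{whenever $x$ has at most $2n^2$ nonzero entries.} \tag{9}$$

Let $\omega^2=x^TJ_0x$ and $\zeta_i=z_{i0}$. Each form has magnitude at most $\omega$. It follows that $|z_{ij}-\zeta_i|\le8n\omega$, and that every entry of $x-x(\zeta)$ is $\mathcal O(n^2\omega)$. At least $2n$ tails contain a zero of $x$, so (8) gives $\|\zeta\|_2=\mathcal O(n^2\omega/\eta)$. This proves (9).

Set $J=J_0+\alpha I$ with $\alpha=\mu/n^2$, which has polynomial condition number. Consider $T<\sqrt N/33\le n/8$ stable steps. From the forest of each step, one can delete a set $Z$ of at most $\lfloor N/(2n^2)\rfloor\le8$ nodes so that all remaining components have at most $2n^2$ nodes. Since $8T<n$, there is a nonzero $x$ in the null space of $J_0$ such that, for every one of the steps, $u=M^{-1}x_A$ vanishes on $Z$.

Fix a step. The form $u^TMu$ splits over the remaining components, so stability and (9) give

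$$\tfrac\mu2\|u\|_2^2\le u^TMu=u^Tx_A .$$

Hence $u^TMu\le2\|x\|_2^2/\mu$. Since $Jx=\alpha x$, we have $x-Sx=\alpha E_Au$, and

$$\|x-Sx\|^2\le2\alpha^2u^TMu\le\frac{4\alpha}{\mu}\|x\|^2=\frac4{n^2}\|x\|^2 .$$

No step increases the norm, so telescoping gives

$$\|x-S_T\cdots S_1x\|\le\frac{2T}{n}\|x\|\le\tfrac14\|x\|.$$

This proves (a).

For (b), dissect $\mathcal G$ using the planar separator theorem [22]. Each connected region $U$ has a separator $X$ of size $\mathcal O(\sqrt{|U|})$ whose removal leaves components of size at most $2|U|/3$. The spaces $\mathcal H_U\cap\mathcal H_{U\setminus X}^\perp$ have dimension $|X|$, are mutually orthogonal, and span $\mathbb R^N$. Choose an orthonormal basis in each. Taking one basis vector $v_U$ at a time from every region of a level, we obtain $\mathcal O(\sqrt N)$ orthogonal projections $I-\sum_Uv_U\otimes v_U$ whose product is zero.

Each of these is a limit of convergent full steps. Perturb $v_U$ so that it has no zeros on $U$, and let $V=\operatorname{diag}(v_U)$. If $L$ is the Laplacian of a spanning tree of $U$ and $s\in U$, then

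$$M_U=V^{-1}(\tau L+\delta_s\delta_s^T)V^{-1}$$

is positive definite, and $M_U^{-1}\to v_Uv_U^T$ as $\tau\to\infty$. Give all other nodes the diagonal entry $\tau$. Sufficiently near the limit, $0\prec M^{-1}\prec2J^{-1}$, so the step is convergent. □

Theorem 2 applies to the model in part (a). On that one model, admitting divergent trees reduces the iteration count from order $\sqrt N$ to a power of $\log N$.

## VII. Discussion

We have shown that, on planar and minor-free graphs, the ET algorithm can act as a direct method with polylogarithmically many iterations. No assumption of diagonal dominance, walk-summability, commutativity, or good conditioning is needed. Theorem 3 shows that the cooperation between divergent trees observed in [1] is essential. Any design rule that requires each cutting matrix to be convergent by itself can lose a factor of nearly $\sqrt N$.

Several limitations remain. The grid schedule is obtained explicitly from a nested dissection factorization, but its constant is large, and we have not tested it numerically. For general graphs, the exponent in Theorem 2 has not been optimized. The separators of Proposition 3 come from an extremal choice, which we have not shown how to make in polynomial time. We have also treated only scalar nodes.

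It would be interesting to know whether $\log N$ is the true order for grids, and whether any polylogarithmic bound holds for three-dimensional lattices. There, a separator has $N^{2/3}$ nodes, and a dense operator on it has more entries than the graph has crossings.

## Appendix

We prove Proposition 4. Call a quantity *moderate* if its magnitude or norm is $\Xi^{\mathcal O(1)}$. The energy and Euclidean norms differ by a moderate factor.

The operators requested in the proofs of Theorems 1 and 2 are moderate. They are formed from blocks of Schur complements of $J$ and their inverses, and from the coefficients expressing the rows of $J_{U,\Gamma(U)}$ in the basis $Y$. If $Y$ is a basis of maximum volume, Cramer's rule bounds these coefficients by one.

Lemmas 2–4 reduce a moderate operator to moderate operators. The self-adjoint factors are moderate, and the matrices $A$ in Lemma 3 are orthogonal. In Lemma 4, the three conjugating maps and their inverses have bounded norm, because $|F_0|+|F_1|\succeq I$. The maps $\Phi_j$ are moderate by their explicit formula. Split each as $(\Phi_j+tI)+(-tI)$ with $t=\|\Phi_j\|+1$, so that both terms have inverses of norm at most one. The remaining operators in Proposition 2 are permutations and shears with moderate coefficients. Since the lemmas are nested to bounded depth, Lemma 1 is called only with moderate $v$.

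In Lemma 1, each hyperplane to be avoided is the zero set of an affine function of $v'$ having a coefficient of magnitude at least one. By a union bound, some $v'\in[0,1]^P$ gives all these functions magnitude at least $1/(20N)$. For both $v'$ and $v''$, the entries of $V$ and $D$ and their reciprocals are then moderate. Each entry of the inverse of $V(J_P+D)V$ is $1/v_s$ plus a sum of reciprocals of edge weights, and is also moderate. This proves the first claim.

Every error map in the exact schedule now has moderate norm. Perturbing each by $\epsilon\,\Xi^{-CT}$, for a sufficiently large constant $C$, changes their product by at most $\epsilon$. It therefore suffices to take $\tau=\Xi^{\mathcal O(T)}/\epsilon$ and to round the diagonal entries to within $1/\tau$. □
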